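\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}

\title{Stochastic Neural Networks Identify Binary Treatment Effects\\ with Missing Confounders and No Proxies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep latent-variable methods adjust for missing confounders by fitting neural treatment and outcome mechanisms. They can succeed only if networks that fit the data equally well agree on the causal effect. We prove that they do for a binary treatment with a logistic link. Suppose the data come from a confounded leaky ReLU network of any depth, width and sparsity pattern, driven by any number of Gaussian variables. For almost every choice of weights, the law of treatment and outcome alone determines the joint law of each potential outcome and the unobserved propensity score. Uniqueness holds against all piecewise affine networks, whatever their size, weights or latent dimension. No proxy, instrument, second cause or injectivity is needed. The result follows from three explicit conditions on the true model, none of which can be omitted. It makes the smallest network that fits the data a consistent estimator of the causal effect. In contrast, with a continuous treatment and additive Gaussian errors, the same property fails at every network. The proof shows that the divergent series obtained by expanding the logistic function under a Gaussian integral can be compared coefficient by coefficient.
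\end{abstract}

\section{Introduction}

Observational estimates of the effect of a treatment $A$ on an outcome $Y$ usually rest on the ignorability condition of \citet{RR83},
\begin{equation}\label{eq:ign}
A\ \perp\!\!\!\perp\ \{Y(0),Y(1)\}\ \mid\ Z,
\end{equation}
where $Y(a)$ is the potential outcome under treatment $a$ and $Z$ collects the confounders. Weighting by the inverse of the propensity score $P(A=1\mid Z)$ then recovers the law of $Y(1)$. When $Z$ is missing, so are the weights.

One response is to model $Z$ as a latent variable \citep{Louizos17,WB19}. Without restrictions on the mechanisms this does not identify the effect \citep{DAmour19}, and for finite-valued data a neural parameterization does not help \citep{Xia21}. \citet{RM21} therefore asked about \emph{model} identifiability: do all members of a deep latent-variable class that reproduce the data give the same effect? They proved consistency for a linear model with two proxies and one latent dimension, and found experimentally that one redundant dimension can destroy it. \citet{FL26} proposed CI-StoNet and argued that sparse neural mechanisms give model identifiability even for a single cause without proxies. Their argument assumes that a population imputation--optimization map is a contraction, which presupposes the uniqueness in question. Section~\ref{sec:examples} shows that their no-proxy working model does not have this uniqueness.

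Known positive results use extra measurements, invertibility, or small parametric families. Proxy methods use two proxies, or one with a known error mechanism \citep{KP14,MGT18,VPW26}. Identification theorems for deep generative models assume some injectivity of the decoder, so the latent dimension cannot exceed the observed dimension \citep{Khemakhem20,Kivva22}. The same holds for their causal applications \citep{WF21,BEB24}. Closest to our setting are selection models identified by functional form \citep{Heckman79}. In particular, \citet{MDG16} treat normal and normal-mixture outcomes with a linear selection index, and show that the logistic link has a sign ambiguity.

We prove model identifiability for deep networks when only one binary treatment and one outcome are observed. The outcome may be a scalar.

(i) \textbf{Identification against all networks.} Under explicit conditions on the true model, every piecewise affine model with the same law of $(A,Y)$ has the same joint law of $Y(a)$ and the latent propensity score (Theorem~\ref{thm:id}). The competing model may be arbitrarily large or degenerate.

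(ii) \textbf{Almost every network qualifies.} The conditions hold for almost all weights in every confounded leaky ReLU architecture, sparse or dense (Theorem~\ref{thm:generic}).

(iii) \textbf{Consistency under capacity control.} The smallest network that fits the data estimates the effect consistently, without knowledge of the architecture or the latent dimension (Theorem~\ref{thm:cons}).

The proof does not try to recover the network or the confounder. Its main tool is an expansion principle (Proposition~\ref{prop:split}) that extracts exponential moments of the unobserved logit from the outcome distribution in each arm.

\section{Stochastic Networks for Missing Confounders}

\subsection{The Model}

Let $\rho(t)=1/(1+e^{-t})$ and consider
\begin{equation}\label{eq:model}
Z\sim N(0,I_d),\qquad H=h(Z),\qquad P(A=1\mid Z)=\rho(H),\qquad Y(a)=f_a(Z)\in\R^k .
\end{equation}
We observe $A$ and $Y=Y(A)$. Outcome noise is included among the coordinates of $Z$, and \eqref{eq:ign} holds by construction. The maps $h,f_0,f_1$ are \emph{piecewise affine}. This means that, up to a null set, $\R^d$ is partitioned into finitely many nonempty open convex polyhedra $C$, called cells, on which
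\[
h(z)=g_C^\top z+m_C,\qquad f_a(z)=W_{a,C}\,z+b_{a,C}.
\]
Continuity across cells is not required. Let $\mathcal M$ be the class of all such models, over all $d$. It contains all finite networks of ReLU, leaky ReLU, maxout and threshold units. It also allows confounders that are discrete, Gaussian mixtures, or outputs of a deep generator, since these are piecewise affine images of a Gaussian vector.

The vector $c_{a,C}=W_{a,C}\,g_C$ is the covariance between the affine formulas for the outcome and the logit on $C$. Let $\Gamma_a$ be the countable set of rational linear combinations of the vectors $c_{a,C}$.

\begin{assumption}\label{ass:reg}
For $a=0,1$:
\begin{enumerate}
\item[(i)] $c_{a,C}\ne0$ for every cell $C$.
\item[(ii)] If $C\ne D$ and $W_{a,C}W_{a,C}^\top=W_{a,D}W_{a,D}^\top$, then either $b_{a,C}-b_{a,D}\notin\Gamma_a$, or else $b_{a,C}=b_{a,D}$ and $c_{a,C}+c_{a,D}\ne0$.
\item[(iii)] If $\|g_C\|=\|g_D\|$, with $C=D$ allowed, then $|m_C+m_D|\ne\|g_C\|^2$.
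\end{enumerate}
\end{assumption}

Part (i) says that confounding is present on every cell. Parts (ii) and (iii) exclude numerical coincidences. A zero treatment effect is allowed.

\subsection{Theoretical Guarantees}

\subsubsection{Model-based Identifiability}

\begin{theorem}[Identification]\label{thm:id}
Suppose a model in $\mathcal M$ satisfies Assumption~\ref{ass:reg}. Then every model in $\mathcal M$ with the same law of $(A,Y)$ has the same joint law of $(H,Y(a))$, for $a=0$ and for $a=1$.
\end{theorem}

Since $P(A=1\mid H,Y(a))=\rho(H)$, the law of $(A,H,Y(a))$ is identified as well. This gives the average treatment effect, the effect on the treated, and quantile effects. It also gives the conditional law of the missing propensity score given $(A,Y)$, which is what an imputation method must sample, and the degree of latent overlap.

By an \emph{architecture} we mean a finite directed acyclic graph with inputs $Z_1,\dots,Z_d$ and $A$. Every other node applies $t\mapsto\max(t,\eta t)$ to an affine function of its parents, with free weights and a free bias. The slope $\eta\in[0,1]$ is fixed for each node; $\eta=0$ gives a ReLU and $\eta=1$ a linear node. One linear node that is not a descendant of $A$ is designated $H$, and $k$ nodes are designated $Y$. Skip connections, shared hidden units and arbitrary sparsity patterns are allowed. The architecture is \emph{confounded} if some $Z_i$ has directed paths both to $H$ and to a coordinate of $Y$.

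\begin{theorem}[Almost every network]\label{thm:generic}
In any architecture, Lebesgue-almost every parameter that satisfies part (i) of Assumption~\ref{ass:reg} also satisfies (ii) and (iii). If the architecture is confounded and all slopes are positive, almost every parameter satisfies all three parts.
\end{theorem}

The null set is removed only from the possible truths. Competing networks remain unrestricted.

\subsubsection{Consistent Estimation}

Fix a finite set of slopes. Let $\mathcal N_m$ be the set of networks with at most $m$ nodes and all parameters in $[-m,m]$. For a network $\theta$, write $P_\theta$ for the law of $(A,Y)$ and $\Psi_a(\theta)$ for the law of $(H,Y(a))$. Let $\mathbb P_n$ be the empirical law of $n$ independent observations, and let $d_K$ be the supremum distance between distribution functions.

\begin{theorem}[Consistency]\label{thm:cons}
Suppose the data come from a network $\theta_0\in\bigcup_m\mathcal N_m$ that satisfies Assumption~\ref{ass:reg}.
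\begin{enumerate}
\item[(a)] If $\theta_n\in\mathcal N_m$ for a fixed $m$ and $P_{\theta_n}\to P_{\theta_0}$ weakly, then $\Psi_a(\theta_n)\to\Psi_a(\theta_0)$ in the Wasserstein distance $W_2$.
\item[(b)] Let $\hat m$ be the least $m$ such that some $\theta\in\mathcal N_m$ has $d_K(P_\theta,\mathbb P_n)\le n^{-1/3}$, and let $\hat\theta_n\in\mathcal N_{\hat m}$ be any such network. Almost surely, $\hat\theta_n$ exists for all large $n$ and $\Psi_a(\hat\theta_n)\to\Psi_a(\theta_0)$ in $W_2$.
\item[(c)] For any prior on $\bigcup_m\mathcal N_m$ and prior-almost every such $\theta_0$, the posterior of the average treatment effect almost surely concentrates at its true value.
\end{enumerate}
\end{theorem}

\begin{remark}
Part (a) permits arbitrary fixed overparameterization. Fitted networks may approach degenerate limits, so it matters that Theorem~\ref{thm:id} places no condition on the competitor. Some control of capacity is necessary: a constant logit and growing outcome networks can approximate $P_{\theta_0}$ while returning the unadjusted difference of means.
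\end{remark}

\subsection{Counterexamples}\label{sec:examples}

\paragraph{Parts (i) and (ii) cannot be omitted.}
Let $B$ be a threshold function of $Z_2$ with $P(B=1)=\rho(2)$. For $\delta\in\R$ set
\[
U=Z_1+\delta(1-B),\qquad H=2-\delta U+\delta^2/2,\qquad Y(a)=U-\delta(1-a).
\]
Bayes' rule gives $P(B=1\mid U)=\rho(H)$, so $(A,U)$ has the law of $(B,U)$. Hence, for every $\delta$, $Y$ is standard normal and independent of $A$, although the treatment effect is $\delta$. For $\delta=0$, with a single cell, only (i) fails. For $\delta=1$, only (ii) fails. This is the exponential tilt used in sensitivity analysis \citep{FDF20}.

\paragraph{Part (iii) cannot be omitted.}
Let $d=1$, $H=Z-1/2$ and $Y(0)=Z$. The standard normal density satisfies $\phi(y)\rho(y-1/2)=\phi(1-y)\rho(1/2-y)$. The choices $Y(1)=Z$ and $Y(1)=1-Z$ therefore give the same observed law, with average effects $0$ and $1$. Only (iii) fails. This is the ambiguity found by \citet{MDG16}.

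\paragraph{Gaussian treatment noise never identifies the effect.}
Let $A=h(Z)+\sigma e_a$ and $Y=f(Z,A)+s e_y$, with scalar piecewise affine $h,f$, independent standard normal errors, and $\sigma,s>0$. For $\omega\in(0,\pi)$, represent the errors through independent standard normals:
\[
e_a=\xi_1\cos\omega+\xi_2\sin\omega,\qquad e_y=(-\xi_1\sin\omega+\xi_2\cos\omega+\xi_3)/\sqrt2 .
\]
Regard $(Z,\xi_1)$ as the confounder, and substitute $\xi_2=(A-h(Z)-\sigma\xi_1\cos\omega)/(\sigma\sin\omega)$ in the outcome equation. The new model has the same form and the same observed law. Its mean response is
\[
\E Y(a)+\frac{s\cot\omega}{\sigma\sqrt2}\,(a-\E A).
\]
Thus any slope can be added to the dose--response curve, whatever the original network.

\paragraph{The reversed parameterization loses identification.}
The no-proxy working model of \citet{FL26} is $Z=\mu_1(A)+e_z$, $Y=\mu_2(Z,A)+e_y$. Replace $\mu_1$ by $0$ and $\mu_2(z,a)$ by the network $\mu_2(z+\mu_1(a),a)$. The observed law is unchanged, and the causal functional becomes $\E[Y\mid A=a]$. In that class, the functional can be identified only if it equals the unadjusted regression. Our guarantees concern the forward model \eqref{eq:model}.

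\section{Extension to Covariates and Proxy Variables}

Suppose that $X$, with an arbitrary law, is also observed. Let $Z$ be standard normal and independent of $X$. Replace $h(z)$ and $f_a(z)$ by measurable maps $h(x,z)$ and $f_a(x,z)$ that are piecewise affine in $z$ for each $x$. This covers a confounder $\mu_1(X)+e_z$, with $X$ also allowed to affect treatment and outcome directly. It therefore includes all three proxy structures of \citet{FL26}, with piecewise affine modules and a logistic binary treatment.

\begin{corollary}\label{cor:x}
If Assumption~\ref{ass:reg} holds for almost every $x$, then within this class the law of $(X,A,Y)$ determines the law of $(X,H,Y(a))$, and hence the conditional average treatment effect. The hypothesis holds for almost every parameter of any confounded architecture with positive slopes and additional inputs $X$.
\end{corollary}

No exclusion or completeness condition on $X$ is involved.

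\section{Conclusion}

For a logistic binary treatment, finite neural mechanisms suffice to identify causal effects under missing confounding. At almost every confounded leaky ReLU network, all networks that reproduce the data agree on the effect and on the law of the latent propensity score. Capacity control turns this agreement into consistent estimation.

The identification is by functional form. It uses the exact logistic link, Gaussian sources and finitely many affine pieces, and we claim no robustness to their failure. Assumption~\ref{ass:reg}(i) excludes purely discrete outcomes, unconfounded models, and ReLU networks whose logit or mean outcome is constant on a cell. Consistency is pointwise. We give neither a convergence rate nor an efficient algorithm, and the sample size needed may be very large.

\appendix
\setcounter{equation}{0}
\renewcommand{\theequation}{A\arabic{equation}}
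\renewcommand{\thelemma}{A\arabic{lemma}}
\renewcommand{\theproposition}{A\arabic{proposition}}

\section{Theoretical Proofs}

\subsection{An Expansion Principle}

A \emph{term} is a function of $\lambda\in\R$, together with a presentation
\begin{equation}\label{eq:term}
T(\lambda)=\int_{\R^N}e^{Q(x,\lambda)}\,\rho(H(x,\lambda))\prod_{i=1}^p\one\{\ell_i(x,\lambda)>0\}\,dx .
\end{equation}
Here $N\ge p\ge0$, and $Q$ is a real polynomial of degree at most two whose quadratic part in $x$ is negative definite. The functions $H$ and $\ell_i$ are affine. The $\ell_i$, called \emph{walls}, have linearly independent $x$-gradients. A term is \emph{plain} if the factor $\rho(H)$ is absent. Since $1=2\rho(0)$, we regard plain terms as terms with $H=0$.

Let $x^*(\lambda)$ maximize $Q(\cdot,\lambda)$ over all of $\R^N$. Define the \emph{label} $(v,b)$ and the \emph{drift} $c$ of the term by
\[
Q(x^*(\lambda),\lambda)=v\lambda^2/2+b\lambda+\text{const},\qquad H(x^*(\lambda),\lambda)=c\lambda+\text{const}.
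\]
Neither depends on the walls. Replacing $\rho(H)$ by $e^{tH}$ gives a plain term $T^{[t]}$ with label $(v,b+tc)$. The two geometric series for $\rho$ define formal expansions
\[
S_\pm T=\begin{cases}
\sum_{j\ge1}(-1)^{j-1}T^{[j]},&\pm c>0,\\[2pt]
\sum_{j\ge0}(-1)^{j}T^{[-j]},&\pm c<0,\\[2pt]
T,&c=0.
\end{cases}
\]
These series usually diverge, and we never sum them. Each has at most one summand with a given label $(v,\tau)$. Denote that summand, with its sign, by $[v,\tau]S_\pm T$, and set it to zero if there is none.

A \emph{relation} is a finite real combination $\sum_j\kappa_jT_j$ that vanishes for all $\lambda$. It \emph{splits} if
\[
\sum_j\kappa_j\,[v,\tau]S_\pm T_j\equiv0\qquad\text{for both signs and all }(v,\tau).
\]

\begin{proposition}\label{prop:split}
Every relation splits.
\end{proposition}

The proof uses three classical devices: reversal of half-spaces \citep{Lawrence91}, relations among their indicators \citep{VG87}, and comparison of dominant exponentials \citep{Teicher63}.

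Linear combinations of split relations split. We also use the following facts, which are immediate from the definitions.
\begin{itemize}
\item An invertible linear change of $x$, followed by a shift affine in $\lambda$, changes neither the label, the drift, nor the functions $T^{[t]}$. The Jacobian is absorbed into $Q$.
\item With $Q$ and $H$ fixed, an almost-everywhere linear identity among products of wall indicators gives a split relation.
\item Multiplication by $e^{v_0\lambda^2/2+b_0\lambda}$ translates all labels and preserves splitting.
\end{itemize}

\paragraph{Normal form.}
Choose coordinates $x=(u,w)$ with $u_i=\ell_i$. Shift $w$ by a multiple of $\lambda$ to remove the $\lambda w$ part of $Q$. Then
\begin{equation}\label{eq:normal}
T(\lambda)=e^{\tilde v\lambda^2/2+\tilde b\lambda}\int_{\R_+^p\times\R^{N-p}}e^{Q_0(x)-\lambda\alpha^\top u}\,\rho(H_0(x)+\tilde c\lambda)\,dx .
\end{equation}
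The numbers $\tilde v,\tilde b,\tilde c$ generally differ from $v,b,c$. Since $\rho$ is bounded and holomorphic in a strip around $\R$, every term is real analytic.

Call $T$ \emph{polarized} if all $\alpha_i\ge0$. Reversing wall $i$ changes the sign of $\alpha_i$. By the identity $\one\{\ell>0\}=1-\one\{-\ell>0\}$ and induction on $p$, every term equals a combination of polarized terms with no more walls, and this equality splits. An \emph{amplitude} is a polarized term with $\tilde v=\tilde b=\tilde c=0$. Amplitudes are bounded for $\lambda\ge0$.

\begin{lemma}\label{lem:amp}
(a) A linear combination of amplitudes is either identically zero or asymptotic to $K\lambda^{-j}$ as $\lambda\to+\infty$, for some $K\ne0$ and integer $j\ge0$.

(b) If all relations among terms with fewer than $p$ walls split, then all relations among amplitudes with at most $p$ walls split.
\end{lemma}

\begin{proof}
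An amplitude $B$ with $\alpha=0$ is constant, with label $(0,0)$ and drift $0$. If $\alpha\ne0$, integration over the slices $\alpha^\top u=s$ gives
\[
B(\lambda)=\int_0^\infty e^{-\lambda s}g(s)\,ds,
\]
with $g$ integrable. On a slice with $s>0$ we have $\prod_{i:\alpha_i>0}(1-\one\{u_i>0\})=0$. Expanding this identity writes $\prod_i\one\{u_i>0\}$ as a combination of subproducts, each omitting an index with $\alpha_i>0$. The walls in such a subproduct have independent gradients on the slice. Thus, on $(0,\infty)$, $g$ is a combination of terms in $s$ with fewer walls than $B$. In particular, $g$ extends analytically to $\R$.

A combination of amplitudes is therefore a constant plus the Laplace transform of an integrable function that extends analytically to $\R$. If that function is nonzero, it is asymptotic to $Ks^j$ at zero, and its transform is asymptotic to $Kj!\,\lambda^{-j-1}$ by Watson's lemma. This proves (a). It also shows that, in a relation among amplitudes, the constants sum to zero and the functions $g$ form a relation on $\R$.

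To prove (b), we compare labels. Under the Gaussian law proportional to $e^{Q_0}$ on $\R^N$, let $\alpha^\top u$ have variance $v>0$, mean $-b$, and covariance $-c$ with $H_0$. Then $B$ has label $(v,b)$ and drift $c$. By Gaussian conditioning, every term of $g$ has label $(-1/v,-b/v)$ and drift $-c/v$. The construction of $g$ is unchanged when $\rho(H_0)$ is replaced by $e^{tH_0}$. Hence
\[
[v,\tau]S_\pm B(\lambda)=\int_0^\infty e^{-\lambda s}\,[-1/v,-\tau/v]S_\mp g(s)\,ds .
\]
The map $(v,\tau)\mapsto(-1/v,-\tau/v)$ is injective, and the relation among the functions $g$ splits by hypothesis. This proves (b). For $p=0$ all amplitudes are constant, and no hypothesis is needed.
\end{proof}

\begin{lemma}\label{lem:tail}
Let $\varepsilon_1,\dots,\varepsilon_J:\R\to\{0,\pm1\}$. There is a number $\tau_*$ with the following property. If $G_1,\dots,G_J$ are combinations of plain terms and $\sum_j\varepsilon_j(\tau)G_j(\tau)=0$ for all sufficiently negative $\tau$, then
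\[
\sum_j\varepsilon_j(\tau)G_j(\cdot)\equiv0\qquad\text{for every }\tau\le\tau_* .
\]
\end{lemma}

\begin{proof}
After polarization, a combination of plain terms is a finite sum of functions $e^{\tilde v\lambda^2/2+\tilde b\lambda}B_{\tilde v,\tilde b}(\lambda)$, where each $B_{\tilde v,\tilde b}$ is a combination of amplitudes. By Lemma~\ref{lem:amp}(a), the lexicographically largest pair with $B_{\tilde v,\tilde b}\not\equiv0$ dominates as $\lambda\to+\infty$. So a nonzero combination has no large zeros. Replacing $\lambda$ by $-\lambda$ gives the same conclusion at $-\infty$.

The vector $(\varepsilon_j(\tau))_j$ takes finitely many values. Choose $\tau_*$ so that each value taken on $(-\infty,\tau_*]$ recurs along a sequence tending to $-\infty$. The corresponding combination of the $G_j$ eventually vanishes along that sequence, so it is zero.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:split}]
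We use induction on the maximal number $p$ of walls. By Lemma~\ref{lem:amp}(b), relations among amplitudes with at most $p$ walls split. Take a relation $\sum_j\kappa_jT_j$ with at most $p$ walls per term. We may assume that its terms are polarized and that the largest $\tilde v$ is $0$. It suffices to show that the terms with $\tilde v=0$ form a split relation, since we can then remove them and repeat. All other terms are $O(e^{-K\lambda})$ as $\lambda\to+\infty$, for every $K$.

\emph{Step 1: the tails cancel.}
A term with $\tilde v=\tilde c=0$ is an exponential times an amplitude. Let $J$ index the terms with $\tilde v_j=0$ and $\tilde c_j\ne0$. For $j\in J$ put $X_j=H_j/\tilde c_j$, which in the coordinates \eqref{eq:normal} is $\lambda$ plus an affine function of $x$. For a function $r$ of one variable $X$, define
\[
T_j\langle r\rangle(\lambda)=\int e^{Q_j-\tilde b_jX_j}\,r(X_j)\prod_i\one\{\ell_{ji}>0\}\,dx,\qquad
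G_j(\lambda,\tau)=T_j\langle e^{\tau X}\rangle(\lambda).
\]
Then $T_j=T_j\langle r_j\rangle$ with $r_j(X)=e^{\tilde b_jX}\rho(\tilde c_jX)$. For fixed $\tau$, $G_j$ is $e^{\tau\lambda}$ times a plain amplitude. For fixed $\lambda$, it is a plain term in $\tau$.

For $X>0$ we have $r_j(X)=\sum_\tau\varepsilon_j(\tau)e^{\tau X}$. Here $\varepsilon_j$ alternates between $1$ and $-1$ on a descending progression of step $|\tilde c_j|$, and vanishes elsewhere. For every real $X$, the error in truncating this series is at most the first omitted exponential. The relation therefore gives, for every $K$,
\[
\sum_{\tau>-K}e^{\tau\lambda}B_\tau(\lambda)=O(e^{-K\lambda})\qquad(\lambda\to+\infty),
\]
where the sum is finite and $B_\tau$ collects the amplitudes multiplying $e^{\tau\lambda}$. Lemma~\ref{lem:amp}(a) forces every $B_\tau$ to vanish. For sufficiently negative $\tau$ only $J$ contributes, so $\sum_{j\in J}\kappa_j\varepsilon_j(\tau)G_j(\lambda,\tau)=0$. Applying Lemma~\ref{lem:tail} for each $\lambda$ yields
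\begin{equation}\label{eq:tensor}
\sum_{j\in J}\kappa_j\varepsilon_j(\tau)\,G_j(\cdot,\cdot)\equiv0\qquad(\tau\le\tau_*).
\end{equation}

Choose $I\subset J$ so that $(\varepsilon_i)_{i\in I}$ is a basis for the span of the $\varepsilon_j$ on $(-\infty,\tau_*]$. Write $\varepsilon_j=\sum_{i\in I}\beta_{ji}\varepsilon_i$ on that half-line. By \eqref{eq:tensor},
\begin{equation}\label{eq:basis}
\sum_{j\in J}\kappa_j\beta_{ji}G_j\equiv0\qquad(i\in I).
\end{equation}
Moreover, $q_j=r_j-\sum_i\beta_{ji}r_i$ is a finite sum of exponentials for $X>0$, and hence on $\R$ by analyticity. Now decompose
\begin{equation}\label{eq:decomp}
\begin{split}
\sum_{j\in J}\kappa_j\bigl(T_j-T_j\langle q_j\rangle\bigr)
={}&\sum_{j\in J}\kappa_j\Bigl(T_j\langle r_j\rangle-\sum_{i\in I}\beta_{ji}T_j\langle r_i\rangle-T_j\langle q_j\rangle\Bigr)\\
&+\sum_{i\in I}\Bigl(\sum_{j\in J}\kappa_j\beta_{ji}T_j\langle r_i\rangle\Bigr).
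\end{split}
\end{equation}
We show that each bracket on the right is a split relation. Let $(v_j,b_j)$ and $\delta_j$ be the label and drift of $T_j\langle\rho\rangle$. Then $T_j\langle e^{\tau X}\rho(\gamma X)\rangle$ has label $(v_j,b_j+\tau\delta_j)$ and drift $\gamma\delta_j$.

\emph{Step 2: brackets of the first kind.}
Such a bracket is the integral of a pointwise linear identity among functions $e^{\tau X}\rho(\gamma X)$, so it is a relation. If $\delta_j=0$, all its terms have the same label and zero drift, so it splits. If $\delta_j\ne0$, then $S_\pm$ replaces each of these functions by its convergent exponential series on the half-line $\pm\delta_jX<0$. The pointwise identity holds coefficient by coefficient, because a leading nonzero coefficient would dominate at infinity on that half-line. Distinct exponents correspond to distinct labels. Hence the bracket splits.

\emph{Step 3: brackets of the second kind.}
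For fixed $\tau$, equation \eqref{eq:basis} is $e^{\tau\lambda}$ times a relation among plain amplitudes. It therefore splits according to the labels $(v_j,b_j+\tau\delta_j)$. For all but finitely many $\tau$, these labels distinguish the triples $(v_j,b_j,\delta_j)$. By continuity in $\tau$, \eqref{eq:basis} holds separately on each group of indices sharing a triple.

Uniqueness of the two-sided Laplace transform now gives $\sum_j\kappa_j\beta_{ji}T_j\langle r\rangle=0$ on each group, for every continuous $r$ of at most exponential growth. Within a group, the terms $T_j\langle r_i\rangle$ have the same label and drift. Taking a coefficient of $S_\pm$ therefore replaces $r_i$ by the same function $r$ in all of them. Hence the bracket is a split relation.

\emph{Step 4: conclusion.}
Subtract the split relation \eqref{eq:decomp} from the original one. The remaining terms with $\tilde v=0$ form a finite sum $\sum_\tau e^{\tau\lambda}B'_\tau(\lambda)$, where each $B'_\tau$ is a combination of amplitudes with at most $p$ walls. This sum is $O(e^{-K\lambda})$ for every $K$. By Lemma~\ref{lem:amp}, each $B'_\tau$ is a split relation. This completes the induction.
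\end{proof}

\subsection{Proof of Theorem~\ref{thm:id}}

\paragraph{Step 1 (reduction to terms).}
For almost every $\nu\in\R^k$, the scalar outcomes $\nu^\top Y(a)$ satisfy Assumption~\ref{ass:reg}, because only countably many nonzero polynomials in $\nu$ must be kept from vanishing. By continuity of characteristic functions, it suffices to treat $k=1$.

The indicator of a cell is almost everywhere a linear combination of products of wall indicators with independent gradients. Indeed, dependent gradients give an identity $\sum_i\gamma_i\ell_i=\gamma_0$, where we may take $\gamma_0\le0$. Then $\prod_{i:\gamma_i\ne0}\one\{\gamma_i\ell_i>0\}=0$. Expanding this identity expresses the original product through shorter ones, and we repeat. Proposition~\ref{prop:split} thus applies to integrals over cells.

Consider arm $1$ and drop its subscript. Let $C$ range over the cells of both models, with $\kappa_C=-1$ for true cells and $\kappa_C=1$ for competing cells. In the model containing $C$, put
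\[
T_C(\lambda)=\E[e^{\lambda Y(1)}\rho(H);Z\in C],\qquad M_C(\lambda,t)=\E[e^{\lambda Y(1)+tH};Z\in C].
\]
Both are strictly positive. The terms of $T_C$ have label $(v_C,b_C)$, where $v_C=\|W_C\|^2$, and drift $c_C$. Equality of $\E[Ae^{\lambda Y}]$ in the two models says that $\sum_C\kappa_CT_C$ is a relation. By Proposition~\ref{prop:split}, it splits. In Steps 2--4, fix $v$ and keep only the cells with $v_C=v$.

\paragraph{Step 2 (rational lines).}
For a cell with $c_C\ne0$, let $[b_C^-,b_C^+]$ be the interval with endpoints $b_C$ and $b_C+c_C$. Set
\[
G_C(\lambda,\tau)=M_C\bigl(\lambda,(\tau-b_C)/c_C\bigr),\qquad \varepsilon_C(b_C^-+j|c_C|)=(-1)^j\quad(j\in\mathbb Z),
\]
with $\varepsilon_C=0$ elsewhere. For either sign of $c_C$, the definition of $S_\pm$ gives
\begin{equation}\label{eq:coef}
\begin{split}
[v,\tau]S_-T_C&=\varepsilon_C(\tau)\,G_C(\cdot,\tau)\,\one\{\tau\le b_C^-\},\\
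[v,\tau]S_+T_C&=-\varepsilon_C(\tau)\,G_C(\cdot,\tau)\,\one\{\tau\ge b_C^+\}.
\end{split}
\end{equation}
Each series starts with a positive coefficient.

Assign $C$ to the \emph{line} $\Lambda_C=b_C+\mathbb Qc_C\subset\R$. Two distinct lines share at most one point. Splitting and Lemma~\ref{lem:tail} give $\sum_{c_C\ne0}\kappa_C\varepsilon_C(\tau)G_C\equiv0$ for all sufficiently negative $\tau$. A sufficiently negative $\tau$ lies on at most one of our finitely many lines. The functions $\varepsilon_C$ on one line have a common period. Hence, for every line $\Lambda$,
\begin{equation}\label{eq:line}
\sum_{\Lambda_C=\Lambda}\kappa_C\varepsilon_C(\tau)\,G_C(\cdot,\cdot)\equiv0\qquad\text{for all }\tau\in\R .
\end{equation}
By \eqref{eq:coef} and \eqref{eq:line}, the function
\[
D_\Lambda(\tau)=\sum_{\Lambda_C=\Lambda}\kappa_C\,[v,\tau]S_\pm T_C
\]
is the same for both signs. Its support in $\tau$ is thus bounded on both sides, and so is finite. Every cell with $c_C=0$ is a competing cell by Assumption~\ref{ass:reg}(i). Splitting now reads
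\begin{equation}\label{eq:total}
\sum_\Lambda D_\Lambda(\tau)+\sum_{C:\ c_C=0,\ b_C=\tau}T_C\equiv0\qquad\text{for every }\tau .
\end{equation}

\paragraph{Step 3 (signs on one line).}
By Assumption~\ref{ass:reg}(ii), any true cells assigned to $\Lambda$ share an intercept $b_\Lambda$, and no two of them have opposite drifts. Their $S_-$ series are supported on $\tau\le b_\Lambda$, and their $S_+$ series on $\tau\ge b_\Lambda$. Positivity of the first coefficients in \eqref{eq:coef} gives two facts, where ``positive'' means positive for all $\lambda$.
\begin{enumerate}
\item[(P1)] If $\Lambda$ carries only competing cells, then $D_\Lambda$ has nonempty support and is positive at both ends of it.
\item[(P2)] If $\Lambda$ carries a true cell, then $D_\Lambda$ is positive at the largest point of its support if that point exceeds $b_\Lambda$. It is positive at the smallest point if that point is below $b_\Lambda$.
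\end{enumerate}

Now suppose that $\Lambda$ carries a true cell and that $D_\Lambda$ vanishes off $b=b_\Lambda$. The same positivity shows that $b_C^-\le b\le b_C^+$ for every cell on $\Lambda$. For $\gamma>0$, let $\Delta_\gamma^+$ and $\Delta_\gamma^-$ be the sums of $\kappa_CG_C$ over the cells on $\Lambda$ with intervals $[b,b+\gamma]$ and $[b-\gamma,b]$, respectively. We claim that every interval has $b$ as an endpoint, and that $\Delta_\gamma^+=\Delta_\gamma^-$.

We use downward induction over the finitely many interval lengths $\gamma$. Multiply \eqref{eq:line} by $e^{i\pi(\tau-b)/\gamma}$ and sum over one common period. The geometric sum for $C$ vanishes unless $|c_C|/\gamma$ is an odd integer. We obtain
\[
\sum_{\Lambda_C=\Lambda,\ |c_C|/\gamma\text{ odd}}\frac{\kappa_C}{|c_C|}\,e^{i\pi(b_C^--b)/\gamma}\,G_C\equiv0 .
\]
By induction, each longer length $\gamma'$ in this sum contributes $(\Delta^+_{\gamma'}-\Delta^-_{\gamma'})/\gamma'=0$. Among cells of length $\gamma$, only those with $b$ in the interior of their interval contribute an imaginary part. They are all competing cells, and their imaginary parts are strictly negative. So there are none. The real part gives $\Delta_\gamma^+=\Delta_\gamma^-$, which proves the claim.

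At least one of these two sums contains no true cell, since true drifts are never opposite. Their common value is thus a possibly empty sum of positive functions. Also, $D_\Lambda(b)=\sum_\gamma\Delta_\gamma^+(\cdot,b)$ by \eqref{eq:coef}. We conclude:
\begin{enumerate}
\item[(P3)] If $D_\Lambda$ vanishes off $b_\Lambda$, then either $D_\Lambda(b_\Lambda)$ is positive, or $D_\Lambda$ and all $\Delta_\gamma^\pm$ vanish identically.
\end{enumerate}

\paragraph{Step 4 (different lines cannot cancel).}
Let $E$ be the finite set of $\tau$ at which some summand of \eqref{eq:total} is nonzero. Suppose $E$ is nonempty. Give the rational vector space $\R/\Gamma_1$ a translation-invariant total order, for example a lexicographic one. Let $E_0$ be the part of $E$ in the largest coset that meets $E$. By Assumption~\ref{ass:reg}(ii), this coset contains at most one true intercept; call it $b$ if it exists.

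Choose $\tau=\max E_0$ if $b$ does not exist or $\max E_0>b$. Otherwise choose $\tau=\min E_0$, so that either $\tau<b$ or $E_0=\{b\}$. We check that every nonzero summand of \eqref{eq:total} at $\tau$ is positive.
\begin{itemize}
\item The summands $T_C$ are positive.
\item A line that meets the coset without lying in it has direction outside $\Gamma_1$, so it carries no true cell. Its projection to $\R/\Gamma_1$ is strictly monotone. If $\tau$ is in its support, then $\tau$ is an end of that support, and (P1) applies.
\item A line inside the coset has its support in $E_0$, and has $b_\Lambda=b$ if it carries a true cell. By the choice of $\tau$, one of (P1)--(P3) applies.
\end{itemize}
This contradicts \eqref{eq:total}. Hence $E$ is empty.

It follows that no competing cell has zero drift, every line carries a true cell, and all $\Delta_\gamma^\pm$ vanish. So every competing cell has the interval of some true cell. If that true cell has intercept and drift $(b,c)$, the competing cell has either $(b,c)$ or $(b+c,-c)$. Call it \emph{reversed} in the second case. At $\tau=b+tc$, its function $G_C$ equals $M_C(\lambda,t)$ in the first case and $M_C(\lambda,1-t)$ in the second.

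Use primes for the competing model, and let $R$ be the event that its latent vector lies in a reversed cell. Evaluating each identity $\Delta_\gamma^\pm=0$ at its own $\tau=b+tc$, and summing over intervals and over $v$, gives
\begin{equation}\label{eq:match}
\E e^{\lambda Y(1)+tH}=\E\bigl[e^{\lambda Y'(1)+tH'};R^c\bigr]+\E\bigl[e^{\lambda Y'(1)+(1-t)H'};R\bigr].
\end{equation}

\paragraph{Step 5 (the second arm rules out reversal).}
Put $\lambda=0$ in \eqref{eq:match}. Uniqueness of Laplace transforms gives, for bounded measurable $\varphi$,
\[
\E\varphi(H)=\E[\varphi(H');R^c]+\E[e^{H'}\varphi(-H');R].
\]
Take $\varphi(t)=\rho(t)\chi(|t|)$ with $\chi$ bounded. Since $e^t\rho(-t)=\rho(t)$,
\[
\E[\rho(H)\chi(|H|)]=\E[\rho(H')\chi(|H'|)].
\]
Steps 1--4 applied to arm $0$, whose logit is $-H$, give the same identity with $\rho(-\,\cdot)$ in place of $\rho$. The sum of the two identities shows that $|H|$ and $|H'|$ have the same law. Their difference shows that the odd parts of the laws of $H$ and $H'$ agree, because $\rho(t)-\rho(-t)>0$ for $t>0$. Hence $H$ and $H'$ have the same law.

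Suppose some competing cell is reversed. Let its logit have intercept $m$ and squared gradient norm $s^2$. The identity $\E e^{tH}=\E e^{tH'}$ is a relation among plain terms in $t$, and so is \eqref{eq:match} at $\lambda=0$. Both split, and every cell makes a positive contribution to its own side. Every label on the right must therefore occur on the left. The reversed cell has label $(s^2,m)$ in the first relation and $(s^2,-m-s^2)$ in the second. So there are true cells $C,D$ with
\[
\|g_C\|^2=\|g_D\|^2=s^2,\qquad m_C+m_D=-s^2 .
\]
This contradicts Assumption~\ref{ass:reg}(iii).

Thus $R$ is empty, and \eqref{eq:match} identifies the law of $(H,Y(1))$. Assumption~\ref{ass:reg} is unchanged when the arms are exchanged and $H$ is replaced by $-H$, so the law of $(H,Y(0))$ is identified too. \qed

\subsection{Proofs of Theorem~\ref{thm:generic} and Corollary~\ref{cor:x}}

Fix the value of $A$, and of $X$ if it is present. Call the biases and the weights leaving these inputs \emph{offsets}. An activation pattern $s$ selects the slope $1$ or $\eta$ at each node. For each pattern, the coefficients $W^s,b^s,g^s,m^s$ are polynomials in the parameters. The entries of $W^s$, $g^s$ and $c^s=W^sg^s$ are sums of products of weights along paths. They have nonnegative coefficients and do not involve the offsets. The vector $b^s$ is homogeneous linear in the offsets.

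If part (i) of Assumption~\ref{ass:reg} holds, then $c^s$ is a nonzero polynomial vector for every pattern $s$ that occurs on a cell. For two such patterns $s,t$ we have the following.
\begin{itemize}
\item The polynomial vector $c^s+c^t$ is nonzero, because its coefficients cannot cancel.
\item Either $b^s-b^t$ is identically zero, or $b^s-b^t-\sum_rq_rc^r$ is a nonzero polynomial vector for every choice of rationals $q_r$. This holds because the sum does not involve the offsets.
\item Both polynomials $m^s+m^t\pm\|g^s\|^2$ are nonzero, because the bias of $H$ has coefficient $2$.
\end{itemize}
The zero sets of these countably many nonzero polynomials are null. Outside them, (i) implies (ii) and (iii). If the architecture is confounded and all slopes are positive, then every $c^s$ has a positive entry when all weights equal $1$. So (i) also holds almost everywhere. This proves Theorem~\ref{thm:generic}.

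For the corollary, equal laws of $(X,A,Y)$ have equal conditional laws given $X=x$ for almost every $x$. Apply Theorem~\ref{thm:id} at each such $x$. For a network, Assumption~\ref{ass:reg} is a Borel condition on the parameters and $x$, and we have just shown that for each $x$ it fails only on a null set of parameters. Fubini's theorem gives the last assertion. \qed

\subsection{Proof of Theorem~\ref{thm:cons}}

(a) The set $\mathcal N_m$ is a finite union of compact boxes. On each box, the network outputs are continuous in the parameters and bounded by a constant times $1+\|z\|$. By dominated convergence, $\Psi_a$ is continuous in $W_2$ and $P_\theta$ is weakly continuous. Any limit point $\theta_\infty$ of $(\theta_n)$ therefore has $P_{\theta_\infty}=P_{\theta_0}$. Theorem~\ref{thm:id} gives $\Psi_a(\theta_\infty)=\Psi_a(\theta_0)$, which proves (a).

(b) The Vapnik--Chervonenkis inequality for lower orthants bounds the probability that $d_K(\mathbb P_n,P_{\theta_0})>n^{-1/3}$ by a polynomial in $n$ times $\exp(-n^{1/3}/32)$. This is summable. So, almost surely, $\theta_0$ meets the fitting criterion for all large $n$. Then $\hat m$ is eventually bounded and $d_K(P_{\hat\theta_n},P_{\theta_0})\le2n^{-1/3}$. Part (a) applies.

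(c) We follow \citet{Doob49}. Under the joint law of network and data, martingale convergence shows that the posterior of the average effect converges weakly, almost surely, to its conditional law given the infinite sample. That sample determines $P_{\theta_0}$. The limiting conditional law of the network is therefore carried by $\{\theta:P_\theta=P_{\theta_0}\}$. By Theorem~\ref{thm:id}, the average effect is constant on this set. \qed

\end{document}
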